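# NECESSARY AND SUFFICIENT CONDITIONS FOR EXPONENTIAL BOUNDS IN KERNEL REGRESSION WITH BOUNDED RESPONSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $Q_n$ be a Nadaraya–Watson estimate built from an arbitrary sequence of nonnegative, nonrandom kernels, and let $D(Q_n)$ be its $L_1$ error with respect to the design distribution $F$. All responses are bounded. We prove that $P\{D(Q_n)\ge\varepsilon\}$ is exponentially small, for every response and every $\varepsilon>0$, if and only if $Q_n$ is weakly consistent at every design with finite Kullback–Leibler divergence from $F$. Universal consistency therefore implies an exponential bound, whatever the kernels.

For nonatomic $F$, and $Q_n$ consistent at every design absolutely continuous with respect to $F$, we determine when the exponent is the best possible for all noisy responses and small $\varepsilon$, and we compute it. We also find all sequences of translation invariant kernels that are consistent for every design density. All of them attain this exponent.

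## 1. INTRODUCTION

Consider independent copies $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, of an $R^r\times R$-valued vector $(X,Y)$ with law $P$. Throughout, $Y$ is bounded. The distribution $F$ of $X$ is called the design, and $Q(x)=E(Y|X=x)$. Given Borel functions $K_n:R^r\times R^r\to[0,\infty)$, the estimate of Nadaraya (1964) and Watson (1964) is

$$Q_n(x)=\sum_{i=1}^nW_{ni}(x)Y_i,\qquad W_{ni}(x)=K_n(x,X_i)\Big/\sum_{j=1}^nK_n(x,X_j),\tag{1}$$

with $W_{ni}(x)=1/n$ if the denominator vanishes. The classical choice is $K_n(x,u)=K((u-x)/h)$ with $h=h_n>0$. The error of an estimate $\hat Q_n$ is measured by

$$D(\hat Q_n)=\int|\hat Q_n(x)-Q(x)|\,F(dx).$$

Devroye and Wagner (1980) obtained $D(Q_n)\to0$ a.s. for designs with a density and a class of bounded kernels. Zhao (1985) showed that for each $\varepsilon>0$ there is a $c>0$ with

$$P\{D(Q_n)\ge\varepsilon\}\le e^{-cn}\quad\text{for all large }n,\tag{2}$$

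provided that $F$ has a density, $K$ is a probability density bounded away from zero near the origin, $h\to0$ and $nh^r\to\infty$.

Devroye and Krzyżak (1989) admitted all designs under the further requirement $\int\sup_{\|u-x\|\le1}K(u)\,dx<\infty$. For such kernels they showed that universal consistency, the universal validity of (2), and the two bandwidth conditions are equivalent. For related bounds, see Devroye (1983) on density estimates and Devroye and Györfi (1983) on partitions. Weak consistency of general weights was studied by Stone (1977).

Exact $L_1$ exponents are known in density estimation; see Louani (2000), Beirlant, Devroye, Györfi and Vajda (2001), and Lei and Wu (2005). Pointwise large deviations of (1), which have speed $nh^r$, are treated by Mokkadem, Pelletier and Thiam (2007).

Zhao's stated aim was to obtain (2) under the weakest possible conditions. We find those conditions, with no assumption on the shape of $K_n$, and then turn to the best value of $c$.

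Call $Q_n$ *consistent at* $F$ if $ED(Q_n)\to0$ for every law with design $F$ and bounded $Y$. Call it *exponentially consistent at* $F$ if (2) holds for every such law and every $\varepsilon>0$; the constant $c$ may depend on both. Let $H(\cdot|\cdot)$ denote Kullback–Leibler divergence. For Borel functions $b_n:R^r\to(0,\infty]$, put

$$k_n(x,u)=n\min\{1,K_n(x,u)/b_n(x)\},$$

$$T_ng(x)=\int k_n(x,u)g(u)F(du),\qquad v_n(x)=\frac1n\int k_n^2(x,u)F(du).$$

Let $\mathcal G$ be one of the spaces $L^\infty$, $L\log L$, $L^1$ formed with respect to $F$. We say that *condition* $C(\mathcal G)$ holds if the $b_n$ can be chosen so that

$$v_n\to0\quad\text{and}\quad T_ng\to g\quad\text{in $F$-measure, for every }g\in\mathcal G.\tag{3}$$

**Theorem 1.** *Let $K_n$ be arbitrary, and suppose that $F$ is not a point mass. The following are equivalent:*

*(a) $Q_n$ is exponentially consistent at $F$.*

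*(b) $Q_n$ is consistent at every design $G$ with $H(G|F)<\infty$.*

*(c) Condition $C(L\log L)$ holds.*

Consistency at $F$ alone does not imply (a); an example follows the proof. For the usual classes of designs, however, (2) comes with consistency.

**Corollary.** *Let $\mathcal F$ be the class of all designs, the class of designs with a density, or any class which contains every $G\ll F$ whenever it contains $F$. For arbitrary $K_n$, the following are equivalent:*

*(a) $Q_n$ is consistent at every $F\in\mathcal F$.*

*(b) $Q_n$ is exponentially consistent at every $F\in\mathcal F$.*

*(c) The discrimination rule $\operatorname{sign}Q_n$ is weakly Bayes risk consistent whenever $Y=\pm1$ and $F\in\mathcal F$.*

*In that case the conditional excess risk of the rule also satisfies (2).*

To describe the exponent, let $J_x$ be the smallest closed interval carrying the law of $Y$ given $X=x$. Set

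$$\Lambda_x(\theta)=\log E(e^{\theta Y}|X=x),\qquad \pi_x(q)=\inf_{\theta}e^{\Lambda_x(\theta)-\theta q},$$

$$\rho(\varepsilon)=\sup\Big\{\int\pi_x(q(x))F(dx):\ q\text{ Borel},\ q(x)\in J_x,\ \int|q-Q|\,dF>\varepsilon\Big\},\tag{4}$$

with $\sup\emptyset=0$. Write $\sigma^2=E(Y-Q(X))^2$ and $\varepsilon^*=\int\max_{q\in J_x}|q-Q(x)|\,F(dx)$. Call the weights *balanced* if

$$w_n:=n\int W_{n1}(x)F(dx)\to1\quad\text{in probability}.\tag{5}$$

**Theorem 2.** *Suppose that $F$ is nonatomic, $|Y|\le M$, and $Q_n$ is consistent at every $G\ll F$.*

*(i) If the weights are balanced, then (2) holds with $c=\varepsilon^2/(5M^2)$. If also $\sigma>0$, there is an $\varepsilon_0>0$, depending only on $P$, such that*

$$\lim_{n\to\infty}P\{D(Q_n)\ge\varepsilon\}^{1/n}=\rho(\varepsilon),\qquad0<\varepsilon<\varepsilon_0,\tag{6}$$

*and $-\log\rho(\varepsilon)\sim\varepsilon^2/(2\sigma^2)$ as $\varepsilon\to0$. When $J_x$ is the same for almost all $x$, one may take $\varepsilon_0=\varepsilon^*$.*

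*(ii) Let $\hat Q_n$ be any estimate whose error tends to zero in probability under each law $P'$ with $H(P'|P)<\infty$. Then $\liminf P\{D(\hat Q_n)\ge\varepsilon\}^{1/n}\ge\rho(\varepsilon)$ for every $\varepsilon>0$.*

*(iii) If the weights are not balanced and $Y$ is a fair random sign independent of $X$, then $\limsup P\{D(Q_n)\ge\varepsilon\}^{1/n}>\rho(\varepsilon)$ for all small $\varepsilon>0$.*

These results use no geometry, and their proofs apply to $X$ in any Polish space. In Zhao's setting the conditions become explicit. Let $\|\cdot\|$ be the Euclidean or the maximum norm, and let $S_{z,t}=\{u:\|u-z\|\le t\}$.

**Theorem 3.** *Suppose that $K_n(x,u)=K_n(u-x)$. Then $Q_n$ is consistent, or equivalently exponentially consistent, at every design with a density if and only if there are numbers $c_n>0$ such that $\bar k_n=n\min\{1,K_n/c_n\}$ satisfies*

*(A1) $\int_{S_{0,t}}\bar k_n(u)\,du\to1$ for every $t>0$,*

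*(A2) $n^{-1}\int_{S_{0,1}}\bar k_n^2(u)\,du\to0$,*

*(A3) $\limsup_n\sup_z\int_{S_{z,1}}\bar k_n(u)\,du<\infty$.*

*In that case the weights are balanced at every design with a density, so Theorem 2(i) applies.*

For example, let $K$ be any probability density, with $h\to0$ and $nh^r\to\infty$. Then (A1)–(A3) hold with $c_n=nh^r$, by dominated convergence. This recovers Zhao's theorem without a lower bound on $K$. The exponent in (6) is optimal and does not depend on the kernel or the bandwidths.

Next, let $K_n(u)=\|u\|^{-r}$ for $u\ne0$. Devroye, Györfi and Krzyżak (1998) proved that this estimate is weakly consistent for designs with a density, and that pointwise a.s. convergence can fail. Take $c_n=\omega n\log n$, where $\omega$ is the volume of $S_{0,1}$. For large $n$, the integral in (A1) equals $(1+\log(\omega t^rn\log n))/\log n$, the quantity in (A2) is at most $2/\log n$, and the supremum in (A3) is attained at $z=0$. So this estimate also satisfies (2) and (6).

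Several of our tools are borrowed. The norming by truncated means is classical for sums of independent variables (Gnedenko and Kolmogorov (1954)). The coupling in Lemma 4 is that of Marton (1986). The use of entropy to study a sample conditioned on a rare event follows Csiszár (1984), and the conditioning in Lemma 5 is familiar from proofs of finite de Finetti theorems (Gavalakis and Kontoyiannis (2021)). Theorem 2(ii) applies the change of measure argument of Bahadur (1960).

Section 2 contains the lemmas, and Section 3 the proofs of the theorems.

## 2. SOME LEMMAS

We write $W_i=W_{ni}(x)$ and $U_i=k_n(x,X_i)/n\in[0,1]$, and use $I$ for indicators. For quantities depending on $x$ and the sample, an arrow denotes convergence in probability, with $x$ drawn from $F$ independently of the sample. For nonrandom functions this is convergence in $F$-measure. The symbol $E$ refers to the sample, with $x$ fixed.

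Two observations will be used often. First,

$$W_i=U_i\Big/\sum_jU_j\quad\text{whenever }0<\max_jU_j<1.\tag{7}$$

Second, if the pairs $(X_i,\xi_i)$ are i.i.d. and $\xi_i$ is bounded, then

$$E\max_i(U_i\xi_i)^2\le E\sum U_i^2\xi_i^2,\qquad\operatorname{Var}\sum U_i\xi_i\le E\sum U_i^2\xi_i^2.\tag{8}$$

When $X_i$ has law $F$, we have $E\sum U_i^2=v_n$.

Whenever (3) holds, we redefine $b_n=\infty$ on $\{T_n1>2\}$, a set whose measure tends to zero. Then $v_n\le T_n1\le2$, so $\int v_ndF\to0$, and $T_ng\to g$ in $L^1(F)$ for bounded $g$.

Besides the chain rule for $H$, we use the standard inequalities

$$P'(A)\log(1/P(A))\le H(P'|P)+\log2,\tag{9}$$

$$H(P'|P)\ge\int\Phi\,dP'-\log\int e^\Phi dP\qquad(\Phi\text{ bounded}).\tag{10}$$

We also use superadditivity: the divergence from a product measure is at least the sum of the divergences of the marginals.

**Lemma 1.** *If $Q_n$ is consistent at $F$, then $\max W_i\to0$. If in addition $F$ is not a point mass, then $C(L^\infty)$ holds.*

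*Proof.* When $Y$ is a fair sign independent of $X$, we have $E\sum W_i^2=EQ_n^2\to0$. This gives the first assertion. Define

$$b_n(x)=\inf\Big\{b>0:\ n\int\min\{1,K_n(x,u)/b\}F(du)\le1\Big\}.$$

This is finite, and $T_n1(x)=1$ if $b_n(x)>0$. Where $b_n(x)=0$, put temporarily $k_n=nI(K_n>0)$; there $T_n1=v_n\le1$. In both cases truncation does not increase the share of the largest term in the sum. With $0/0=0$, we thus have

$$\max W_i\ge\frac{\max U_i}{\sum U_j}\ge\frac{\sum U_i^2}{(\sum U_j)^2}\ge\sum_i\frac{U_i^2}{(1+\sum_{j\ne i}U_j)^2}.$$

Independence and Jensen's inequality give $E\max W_i\ge v_n/4$. Hence $v_n\to0$.

If $b_n(x)=0$, then $Q_n(x)$ is the sample mean with probability at least $1-v_n(x)$. Take $Y=I_A(X)$ with $0<F(A)<1$. The sample mean tends to $F(A)$, whereas $Q$ takes only the values $0$ and $1$. Therefore $F\{b_n=0\}\to0$, and we redefine $b_n=\infty$ on this set.

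Finally take $Y=g(X)$ with $g$ bounded. By (8),

$$\max U_i\to0,\qquad\sum U_i\to1,\qquad\sum U_iY_i-T_ng\to0.$$

By (7), $Q_n-T_ng\to0$. Since $Q_n\to g$, the lemma follows. ∎

**Lemma 2.** *Suppose that $F$ is not a point mass, and let $\mathcal G$ be $L\log L$ or $L^1$. Then $C(\mathcal G)$ holds if and only if $Q_n$ is consistent at every design $G=gF$ with $g\in\mathcal G$.*

*Proof.* Assume $C(\mathcal G)$, and sample from a law with design $gF$ and regression function $Q$. Since $k_n\le n$, for each $L>0$ we have

$$E\sum U_i^2\le Lv_n+T_n((g-L)_+)\to(g-L)_+.$$

Letting $L\to\infty$, we see that $E\sum U_i^2\to0$. By (8),

$$\max U_i\to0,\qquad\sum U_i\to g(x),\qquad\sum U_iY_i\to g(x)Q(x).\tag{11}$$

By (7), $Q_n\to Q$ on $\{g>0\}$. As $Q_n$ is bounded, $E\int|Q_n-Q|\,dG\to0$.

For the converse, take $b_n$ from Lemma 1. It is enough to treat $g\ge0$ in $\mathcal G$. Put $z=1+\int g\,dF$, and sample from the law

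$$P(X\in du,Y=0)=F(du)/z,\qquad P(X\in du,Y=1)=g(u)F(du)/z.$$

Its design is equivalent to $F$, and $Q_n$ is consistent there. Thus $Q_n\to g/(1+g)$ and, by Lemma 1, $\max W_i\to0$.

Let $\Sigma_j$ be the sum of $K_n(x,X_i)/b_n(x)$ over the observations with $Y_i=j$. Applying (8) with $\xi_i=1-Y_i$, we get $\max U_i\xi_i\to0$ and hence $\Sigma_0\to1/z$. Since $Q_n=\Sigma_1/(\Sigma_0+\Sigma_1)$ when $\Sigma_0>0$, it follows that $\Sigma_1\to g/z$. Then $\max W_i\to0$ gives $\max U_i\to0$. Consequently $\prod(1-U_iY_i)\to e^{-g/z}$. Taking expectations,

$$\big(1-T_ng/(nz)\big)^n\to e^{-g/z},$$

which implies $T_ng\to g$. ∎

Let $\psi(s)=(1+s)\log(1+s)-s$ for $s\ge0$. This function is increasing and convex. Since $\psi(0)=\psi'(0)=0$ and $\psi''$ decreases, $\psi(js)\le j^2\psi(s)$ for $j\ge1$.

**Lemma 3.** *Let $b_n$ satisfy (3) for $L^\infty$.*

*(i) They satisfy (3) for $L\log L$ if and only if $T_ng_n\to0$ whenever $g_n\ge0$ and $\int\psi(g_n)dF\to0$.*

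*(ii) If they satisfy (3) for $L^1$, then $T_ng_n\to0$ whenever $g_n\ge0$ and $\int g_ndF\to0$.*

*Proof.* Assume (3) for $L\log L$, and let $\int\psi(g_n)dF\to0$. From any subsequence extract $n_j$ with $\int\psi(g_{n_j})dF\le2^{-j}$. Put $g=\sup_jjg_{n_j}$. Then $\int\psi(g)dF\le\sum j^22^{-j}<\infty$, and so

$$T_{n_j}g_{n_j}\le T_{n_j}g/j\to0.$$

This proves necessity in (i). The same argument, with $s$ in place of $\psi(s)$, proves (ii).

For sufficiency in (i), let $0\le g\in L\log L$. Choose $L_n\to\infty$ so slowly that $T_n(g\wedge L_n)\to g$, and apply the hypothesis to $g_n=(g-L_n)_+$. ∎

**Lemma 4.** *Let $\mathsf R$ be a law of $n$ observations with $H(\mathsf R|P^n)<\infty$. There exist coupled samples $(Z_i)\sim P^n$, $(Z_i')\sim\mathsf R$ and a function $g\ge0$ such that $\int\psi(g)dF\le H(\mathsf R|P^n)/n$ and, for every Borel $\phi\ge0$,*

$$E\sum_{i:Z_i\ne Z_i'}\big(\phi(X_i)+\phi(X_i')\big)=n\int\phi g\,dF.$$

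*Proof.* We construct the pairs successively. Let $p_i$ be the $P$-density of the $i$th observation under $\mathsf R$, given that the earlier ones are $Z_1',\dots,Z_{i-1}'$. Given the earlier pairs, draw $(Z_i,Z_i')$ from the maximal coupling of $P$ and $p_iP$. The two samples then have the required laws.

On $\{Z_i\ne Z_i'\}$, the conditional subprobability laws of $Z_i$ and $Z_i'$ are $(1-p_i)_+P$ and $(p_i-1)_+P$. The identity therefore holds with

$$g(x)=\frac1n\sum_iE\int|p_i(x,y)-1|\,P(dy|x).$$

Now use Jensen's inequality, the inequality $\psi(|p-1|)\le p\log p-p+1$, and the chain rule. ∎

**Lemma 5.** *Let $Z_1,\dots,Z_n$ have an exchangeable law $\mathsf R$, and let $1\le m\le n/2$. Let $P'$ be the conditional law of $Z_n$ given $Z_1,\dots,Z_m$. Then $EH(P'|P)\le H(\mathsf R|P^n)/(n-m)$ and, for bounded Borel $\phi$,*

$$E\Big|\frac1n\sum\phi(Z_i)-\int\phi\,dP'\Big|\le4\big(E\phi^2(Z_1)/m\big)^{1/2}.$$

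*Proof.* Given the first $m$ observations, each remaining one has law $P'$. The first assertion follows from the chain rule and superadditivity.

Let $\phi_1$ and $\phi_2$ be the averages of $\phi(Z_i)$ over $i\le m$ and $i>m$. By exchangeability,

$$E(\phi_1-\phi_2)^2=\Big(\frac1m+\frac1{n-m}\Big)\big(E\phi^2(Z_1)-E\phi(Z_1)\phi(Z_2)\big)\le\frac4mE\phi^2(Z_1).$$

The full average differs from $\phi_1$ by at most $|\phi_1-\phi_2|$. Also $\phi_1-\int\phi\,dP'=E(\phi_1-\phi_2|Z_1,\dots,Z_m)$. Adding the two resulting bounds completes the proof. ∎

**Lemma 6.** *Assume $C(L^\infty)$, and put $\ell_n(u)=\int k_n(x,u)F(dx)$. Then $\int\ell_ndF\to1$. The weights are balanced if and only if $\ell_n\to1$ in $L^1(F)$.*

*Proof.* We have $\int\ell_ndF=\int T_n1\,dF\to1$. By symmetry,

$$E|w_n-\ell_n(X_1)|\le E\int\sum_i|W_i-U_i|\,dF.$$

The integrand tends to zero by (7) and (8). It is at most $1+\sum U_i$, and $E(\sum U_i)^2\le6$. So the right side tends to zero. Since $w_n\ge0$ and $Ew_n=1$, condition (5) is equivalent to $E|w_n-1|\to0$. ∎

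The last lemma concerns (4). Let $|Y|\le M$, and let $J$ be the smallest closed interval carrying $Y$. For $\lambda\ge0$ put

$$\Gamma(\lambda)=\int\max_{q\in J}\{\pi_x(q)+\lambda|q-Q(x)|\}\,F(dx).$$

For a finite set $\Theta$ of rationals containing $0$, define $\pi_x^\Theta$ by restricting the infimum to $\theta\in\Theta$, and define $\Gamma_\Theta$ accordingly. As $\Theta$ increases to the set of all rationals, the continuous functions $\pi_x^\Theta$ decrease to $\pi_x$. Since $J$ is compact, the maxima converge as well, and so

$$\Gamma_\Theta(\lambda)\downarrow\Gamma(\lambda).\tag{12}$$

We recall some standard properties of the Cramér transform. The function $\pi_x$ vanishes outside $J_x$, its restriction to $J_x$ is continuous, and $\pi_x(Q(x))=1$. The points $\Lambda_x'(\theta)$ with rational $\theta$ are dense in $J_x$. At $q=\Lambda_x'(\theta)$, the infimum defining $\pi_x(q)$ is attained at $\theta$.

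**Lemma 7.** *(i) $\Gamma(\lambda)\le1+5M^2\lambda^2/4$.*

*(ii) If $\sigma>0$, then $1-\rho(\varepsilon)\sim\varepsilon^2/(2\sigma^2)$ as $\varepsilon\to0$.*

*(iii) If $\sigma>0$ and $F$ is nonatomic, there is an $\varepsilon_0>0$ such that each $\varepsilon\in(0,\varepsilon_0)$ admits a $\lambda\ge0$ with $\Gamma(\lambda)-\lambda\varepsilon\le\rho(\varepsilon)$. If $J_x=J$ almost everywhere, one may take $\varepsilon_0=\varepsilon^*$.*

*Proof.* (i) Let $q\in J$ and $s=|q-Q(x)|\le2M$. By Hoeffding's lemma,

$$\pi_x(q)\le e^{-s^2/(2M^2)}\le1-s^2/(5M^2).\tag{13}$$

Add $\lambda s$ and maximize over $s$.

(ii) Write $\sigma_x^2=\operatorname{Var}(Y|X=x)$. The error terms below are uniform in $x$. For $q(x)=\Lambda_x'(t)$ and $t\downarrow0$,

$$\int|q-Q|\,dF=t\sigma^2+O(t^2),\qquad\pi_x(q(x))=1-t^2\sigma_x^2/2+O(t^3).$$

Hence $1-\rho(\varepsilon)\le(1+o(1))\varepsilon^2/(2\sigma^2)$.

At a point $q$ attaining the maximum in the definition of $\Gamma$, we have $\pi_x(q)+\lambda s\ge1$. By (13), $s\le5M^2\lambda$. Thus $1-\pi_x(q)=O(\lambda^2)$ and $\pi_x(q)=1+\log\pi_x(q)+O(\lambda^4)$. Moreover,

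$$\log\pi_x(q)+\lambda s\le\max_\pm\{\Lambda_x(\pm\lambda)\mp\lambda Q(x)\}=\lambda^2\sigma_x^2/2+O(\lambda^3).$$

So $\Gamma(\lambda)\le1+\lambda^2\sigma^2/2+O(\lambda^3)$. The opposite bound follows from $\rho(\varepsilon)\le\Gamma(\lambda)-\lambda\varepsilon$ with $\lambda=\varepsilon/\sigma^2$.

(iii) Let $q$ range over the Borel functions with $q(x)\in J_x$. By Lyapunov's convexity theorem, the pairs $(\int|q-Q|dF,\int\pi_x(q(x))dF)$ form a convex set. Therefore $\rho$ is concave and nonincreasing on $[0,\varepsilon^*)$, and $\rho(0)=1$ by (ii).

Let $-\lambda$ be the slope of a supporting line at $\varepsilon\in(0,\varepsilon^*)$. Then, for every such $q$,

$$\int\{\pi_x(q(x))+\lambda|q(x)-Q(x)|\}F(dx)\le\rho(\varepsilon)+\lambda\varepsilon.$$

We can select $q(x)$ measurably among the countably many points $\Lambda_x'(\theta)$, $\theta$ rational, so that the integrand is arbitrarily close to its maximum over $J_x$. It remains to see that this is also the maximum over $J$.

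This is clear if $J_x=J$. It also holds if $2M\lambda\le1$, because on $J\setminus J_x$ the expression is then at most $1$, its value at $Q(x)$. Finally, concavity and (ii) give $\lambda\le(1-\rho(2\varepsilon))/\varepsilon\to0$ as $\varepsilon\to0$. ∎

## 3. PROOFS OF THE THEOREMS

**Proof of Theorem 1.** A design $G$ has $H(G|F)<\infty$ exactly when $G=gF$ with $g\in L\log L$. Thus (b) and (c) are equivalent by Lemma 2.

*(c) implies (a).* Suppose that (2) fails for some $P$ and $\varepsilon$, with $|Y|\le M$. Along a subsequence, $\log P\{D(Q_n)\ge\varepsilon\}=o(n)$. Let $\mathsf R_n$ be the law of the sample conditioned on this event. Then $H(\mathsf R_n|P^n)=o(n)$.

Apply Lemma 4 to $\mathsf R_n$, obtaining functions $g_n$ with $\int\psi(g_n)dF\to0$. Put $U_i'=k_n(x,X_i')/n$ and

$$V=\sum_{i:Z_i\ne Z_i'}(U_i+U_i').$$

By Lemma 3, $EV=T_ng_n\to0$, so $V\to0$.

The sample $(Z_i)$ satisfies (11) with $g=1$. Passing to $(Z_i')$ changes the three quantities in (11) by at most $V$, $V$ and $MV$. Hence $(Z_i')$ satisfies (11) too. By (7) and boundedness, the expectation of $D(Q_n)$ under $\mathsf R_n$ tends to zero. This is impossible, since $D(Q_n)\ge\varepsilon$ almost surely under $\mathsf R_n$.

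*(a) implies (c).* By Lemma 1, $C(L^\infty)$ holds. Fix any $b_n$ that satisfy it. Let $g_n\ge0$ and $\int\psi(g_n)dF\to0$. By Lemma 3, it suffices to show that $T_ng_n\to0$. Jensen's inequality gives $z_n:=1+\int g_ndF\to1$.

Let $P$ have design $F$ and an independent fair sign $Y$. Form $P_n'$ by adding to $P$ the measure $g_nF$ placed on $\{y=1\}$, and dividing by $z_n$. Its $P$-density is $(1+2g_n(x)I(y=1))/z_n$, so

$$H(P_n'|P)\le\tfrac12\int\psi(2g_n)dF+\int g_ndF\to0.$$

By (a), and by (9) applied to the product laws, $\int|Q_n|dF\to0$ in probability when the sample is drawn from $P_n'$.

In that sample, let $\zeta_i$ indicate that $Z_i$ comes from the added component. By (8),

$$\max U_i(1-\zeta_i)\to0,\qquad\sum U_i(1-\zeta_i)\to1,\qquad\sum U_i(1-\zeta_i)Y_i\to0.$$

With $\Sigma=\sum\zeta_iK_n(x,X_i)/b_n(x)$, we therefore have

$$Q_n=\frac{o_P(1)+\Sigma}{1+o_P(1)+\Sigma}.$$

Since $Q_n\to0$, it follows that $\Sigma\to0$, and so $\prod(1-U_i\zeta_i)\to1$. Taking expectations gives $(1-T_ng_n/(nz_n))^n\to1$. Hence $T_ng_n\to0$. ∎

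**Remark.** Let $F$ be uniform on $[0,1]$, let $0\le a_n=o(n)$, and take

$$K_n(x,u)=\tfrac12\sqrt n\,I(|u-x|\le n^{-1/2})+a_nI(u\le1/n).$$

With $b_n=n$ and $n$ large, $T_ng$ is a moving average of $g$ plus $a_n\int_0^{1/n}g$. Thus $C(L^\infty)$ holds, and $Q_n$ is consistent at $F$ by (7) and (8).

It is exponentially consistent at $F$ exactly when $a_n=O(\log n)$. Indeed, $\int_0^{1/n}g=o(1/\log n)$ for every $g\in L\log L$. On the other hand, if $a_n/\log n\to\infty$ along a subsequence, then $g_n=(n/a_n)I_{[0,1/n]}$ satisfies $\int\psi(g_n)dF\to0$ and $T_ng_n\ge1$ there. The preceding proof excludes this under (a).

**Proof of the Corollary.** At a point mass, $Q_n$ is the sample mean, and (2) follows from Hoeffding's inequality. So (a) and (b) are equivalent by Theorem 1. The conditional excess risk of $\operatorname{sign}Q_n$ is at most $D(Q_n)$. Hence (b) implies (c) and the last assertion.

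Assume (c), and fix $F\in\mathcal F$. First let $Y=\pm1$ have regression function $Q\equiv t\in(0,1/2]$. Given $x$ and the $X_i$, the variable $Q_n-t$ is centered, has variance $(1-t^2)\sum W_i^2$, and has fourth moment at most three times its squared variance. Hölder's inequality and the Paley–Zygmund inequality give an absolute constant $c>0$ such that

$$Q_n-t\le-c\Big(\sum W_i^2\Big)^{1/2}$$

with conditional probability at least $c$. By (c), the probability that $Q_n<0$ tends to zero. As $t$ is arbitrary, $\sum W_i^2\to0$. Thus $Q_n-\sum W_iQ(X_i)\to0$ for every bounded response.

Next take $Q=I_A-tI_{A^c}$ for a Borel set $A$. By (c), $\sum W_iI_A(X_i)\le t+o_P(1)$ for $x\notin A$. Letting $t\to0$, and interchanging $A$ and $A^c$, we get $\sum W_iI_A(X_i)\to I_A(x)$. Uniform approximation by simple functions now gives (a). ∎

**Proof of Theorem 2.** We begin with (ii). In (4) it is enough to consider $q(x)=\Lambda_x'(\theta(x))$ with $\theta(\cdot)$ Borel and rational-valued. For such a $q$ with $\int|q-Q|dF>\varepsilon$, put $a=\int\pi_x(q(x))F(dx)$ and

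$$P'(dx,dy)=a^{-1}\exp\{\theta(x)(y-q(x))\}\,P(dx,dy).$$

This probability law has regression function $q$, its design is equivalent to $F$, and $H(P'|P)=-\log a$. Under $P'$ we therefore have $\int\min\{2M,|\hat Q_n-q|\}dF\to0$ in probability. Hence $\int|\hat Q_n-Q|dF\ge\varepsilon$ with probability tending to one. By (9), $\liminf P\{D(\hat Q_n)\ge\varepsilon\}^{1/n}\ge a$. This proves (ii).

For (i), let $\kappa=\liminf\big(-n^{-1}\log P\{D(Q_n)\ge\varepsilon\}\big)$. We shall show that if $\kappa<\infty$, then

$$e^{-\kappa}\le\Gamma(\lambda)-\lambda\varepsilon\qquad\text{for all }\lambda\ge0.\tag{14}$$

With $\lambda=2\varepsilon/(5M^2)$, Lemma 7(i) then gives $\kappa>\varepsilon^2/(5M^2)$. The rest of (i) follows from (14), Lemma 7 and (ii).

Pass to a subsequence along which the lower limit is attained. In Steps 1–3 the sample has the exchangeable law $\mathsf R_n$ obtained by conditioning on $\{D(Q_n)\ge\varepsilon\}$. Thus $H(\mathsf R_n|P^n)/n\to\kappa$. By Lemma 2, $C(L^1)$ holds. Fix $\lambda\ge0$, numbers $\delta,\eta\in(0,1/2)$, and a set $\Theta$ as in (12). Put $L=\max_{\theta\in\Theta}|\theta|$.

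*Step 1. Normalizing the kernel.* Let $g_n$ be the $F$-density of $X_1$ under $\mathsf R_n$. By superadditivity, $\int g_n\log g_n\,dF$ is bounded, so the $g_n$ are uniformly integrable. By Lemma 6 we can choose $\delta_n\to0$ so slowly that

$$A_n=\{|\ell_n-1|\le\delta_n,\ g_n\le1/\delta_n\}$$

satisfies $F(A_n)\to1$, and $\delta_n^{-1}\int v_ndF\to0$. Then $\int_{A_n^c}g_ndF\to0$.

By Lemma 3(ii), the variable $V=\sum U_iI(X_i\notin A_n)$ has mean $T_n(g_nI_{A_n^c})\to0$. Also $E\sum U_i^2I(X_i\in A_n)\le v_n/\delta_n\to0$. Thus $V\to0$ and $\max U_i\to0$. Define

$$\tilde k(x,u)=\frac{k_n(x,u)}{\ell_n(u)}I_{A_n}(u),\qquad s(x)=\frac1n\sum\tilde k(x,X_i),\qquad t(x)=\frac1n\sum\tilde k(x,X_i)Y_i,$$

and let $q=(t+\eta Q_n)/(s+\eta)$. This function takes values in $J$, and

$$|t-qs|=\eta|q-Q_n|\le2M\eta.\tag{15}$$

When $\max U_i<1$, we have $\sum U_i(Y_i-Q_n)=0$, and hence $|t-Q_ns|\le2M(\delta_ns+V)$. On that event $|q-Q_n|\le2M(\delta_n+V/\eta)$. So $q-Q_n\to0$. Since $D(Q_n)\ge\varepsilon$, with probability tending to one

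$$\int|q-Q|\,dF\ge\varepsilon-\eta.\tag{16}$$

*Step 2. A test function.* Let $\theta(x)$ be the smallest minimizer of $\Lambda_x(\theta)-\theta q(x)$ over $\Theta$. Define the bounded, sample-dependent function

$$\Phi(u,y)=\int\tilde k(x,u)\,\theta(x)(y-q(x))\,F(dx).$$

It vanishes for $u\notin A_n$. For $u\in A_n$, the function $\tilde k(\cdot,u)$ is a probability density with respect to $F$. Jensen's inequality gives

$$\int e^\Phi dP\le F(A_n^c)+\frac1{1-\delta_n}\iint k_n(x,u)\,e^{\Lambda_u(\theta(x))-\theta(x)q(x)}F(du)F(dx).$$

For each of the finitely many $\theta\in\Theta$, we have $T_ne^{\Lambda_\cdot(\theta)}\to e^{\Lambda_\cdot(\theta)}$ in $L^1(F)$. Also $e^{-\theta q}\le e^{LM}$. So the right side is at most $\int\pi_x^\Theta(q(x))F(dx)+o(1)$, with a nonrandom error term. By (16), with probability tending to one,

$$\int e^\Phi dP\le\Gamma_\Theta(\lambda)-\lambda(\varepsilon-\eta)+\eta.\tag{17}$$

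*Step 3. The entropy bound.* Take $P'$ from Lemma 5 with $m=\lfloor\delta n\rfloor$. Put

$$s'(x)=\int\tilde k(x,u)\,P'(du,dy),\qquad t'(x)=\int\tilde k(x,u)\,y\,P'(du,dy).$$

Since $E\tilde k^2(x,X_1)\le nv_n(x)/(\delta_n(1-\delta_n)^2)$, Lemma 5 and the choice of $\delta_n$ give

$$E\int(|s-s'|+|t-t'|)\,dF\to0.$$

Now $\int\Phi\,dP'=\int\theta\,(t'-qs')\,dF$. By (15), its absolute value is at most $(2ML+1)\eta$ with probability tending to one.

Inequality (10) holds for each realization of the sample. Combining it with (17), we get, with probability tending to one,

$$H(P'|P)\ge-\log\{\Gamma_\Theta(\lambda)-\lambda(\varepsilon-\eta)+\eta\}-(2ML+1)\eta.$$

The left side is nonnegative, and by Lemma 5 its expectation is at most $\kappa/(1-\delta)+o(1)$. The right side is therefore at most $\kappa/(1-\delta)$. Let $\eta\to0$ and $\delta\to0$, and then apply (12). This proves (14), and with it (i).

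For (iii), Lemma 6 provides $\gamma\in(0,1/4]$ and a subsequence along which $\int|\ell_n-1|dF\ge\gamma$. Let $e_n=1$ where $\ell_n\ge1$, and $e_n=-1$ elsewhere. We may assume that $\int e_ndF\to\mu$. For $s_n=1+\gamma e_n$,

$$\int s_n^2dF\to\beta:=1+2\gamma\mu+\gamma^2,\qquad\liminf\int\ell_ns_n\,dF\ge\alpha:=1+\gamma\mu+\gamma^2.$$

Note that $\alpha^2\ge1+2\gamma\mu+2\gamma^2>\beta$.

For small $t>0$, let $P_n'$ have design $F$ and a response $Y=\pm1$ with regression function $ts_n$. Then $H(P_n'|P)=\frac12t^2\int s_n^2dF+O(t^4)$, uniformly in $n$. Under $P_n'$, (7) and (8) give $Q_n-tT_ns_n\to0$. Hence

$$\int Q_n\,dF-t\int\ell_ns_n\,dF\to0\quad\text{in probability}.$$

If $t>\varepsilon/\alpha$, it follows that $\int|Q_n|dF\ge\varepsilon$ with probability tending to one. Apply (9) and let $t\downarrow\varepsilon/\alpha$. We obtain

$$\limsup n^{-1}\log P\{D(Q_n)\ge\varepsilon\}\ge-\frac{\beta\varepsilon^2}{2\alpha^2}-O(\varepsilon^4).$$

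By Lemma 7(ii), $\log\rho(\varepsilon)\sim-\varepsilon^2/2$. This proves (iii). ∎

**Proof of Theorem 3.** The two kinds of consistency are equivalent by the Corollary.

*Sufficiency.* Assume (A1)–(A3). For every Lebesgue integrable $\phi$,

$$\int\bar k_n(u-x)\phi(u)\,du\to\phi(x),\qquad\frac1n\int\bar k_n^2(u-x)\phi(u)\,du\to0\tag{18}$$

in $L^1$ of every bounded set. Indeed, for continuous $\phi$ with compact support, the convergence is uniform on bounded sets by (A1), (A2) and the inequality $\bar k_n^2/n\le\bar k_n$. By (A3), both operators are bounded from $L^1(R^r)$ to $L^1$ of any ball, uniformly for large $n$. So (18) follows by approximation. It holds also for the reflected kernels.

Let $F$ have density $f$. Where $f(x)>0$, take $b_n(x)=c_nf(x)$ and write $\alpha=\min\{1,f(x)\}$. Then $k_n(x,u)=\bar k_n(u-x)/f(x)$ unless $\bar k_n(u-x)\ge n\alpha$. Both sides are at most $n/\alpha$. Thus

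$$\Big|k_n(x,u)-\frac{\bar k_n(u-x)}{f(x)}\Big|\le\frac{\bar k_n^2(u-x)}{n\alpha^3}.$$

Also $k_n(x,u)\le\bar k_n(u-x)/\alpha$. Applying (18) to $gf$, $|g|f$ and $f$, we obtain $C(L^1)$. By Lemma 2, $Q_n$ is consistent at every $G\ll F$.

To prove balance, recall that $b_n$ is redefined on a set $N_n$ with $F(N_n)\to0$. Fix $a\in(0,1)$ and let $A=\{f\ge a\}$. This set has finite Lebesgue measure, and the Lebesgue measure of $A\cap N_n$ tends to zero. For $x\in A\setminus N_n$,

$$k_n(x,u)f(x)\ge\min\{na,\bar k_n(u-x)\}\ge\bar k_n(u-x)-\bar k_n^2(u-x)/(na).$$

Integrate over these $x$. By (18) and (A3), $\ell_n$ is bounded below by functions that converge to $I_A$ locally in $L^1$. Letting $a\to0$, we get $\int(1-\ell_n)_+dF\to0$. Since $\int\ell_ndF\to1$, Lemma 6 shows that the weights are balanced.

*Necessity.* Choose $F$ with a positive continuous density $f$ that equals $1$ on $B=S_{0,1/4}$. By Lemma 2, $C(L^1)$ holds with some functions $b_n$. By a diagonal choice, there are points $x_n\to0$ such that

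$$v_n(x_n)\to0,\qquad T_n(I_{S_{0,t}}/f)(x_n)\to1\quad\text{for all rational }t>0.$$

Set $c_n=b_n(x_n)$, which is finite for large $n$. Then $k_n(x_n,u)=\bar k_n(u-x_n)$. The second relation gives (A1), by comparison with slightly smaller and larger balls. The first gives (A2), since $f$ is bounded away from zero on $S_{0,2}$.

If $x\in B$ and $b_n(x)\ge2c_n$, then $k_n(x,u)\le(\bar k_n/2+\bar k_n^2/n)(u-x)$. By (A1) and (A2), uniformly over such $x$,

$$T_n(I_{S_{0,1}}/f)(x)\le\tfrac12+o(1).$$

But the left side tends to $1$ in measure on $B$. Hence

$$F\{x\in B:\ b_n(x)\ge2c_n\}\to0.\tag{19}$$

Suppose that (A3) fails. Choose $n_j\uparrow\infty$ and $z_j$ with $\int_{S_{z_j,1}}\bar k_{n_j}(u)\,du\ge4^j$. The function $\phi=\sum_j2^{-j}I_{S_{z_j,2}}$ is Lebesgue integrable, so $\phi/f\in L^1(F)$. For $x\in B$ with $b_{n_j}(x)<2c_{n_j}$,

$$T_{n_j}(\phi/f)(x)\ge\tfrac12\int\bar k_{n_j}(u-x)\phi(u)\,du\ge2^{j-1}.$$

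In view of (19), this contradicts $T_n(\phi/f)\to\phi/f$. Thus (A3) holds. ∎
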